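\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon_N}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}

\title{Global Solution of the Empirical Individualized Decision Rule Problem\\
with Polylogarithmically Many Convex Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qi, Cui, Liu, and Pang estimate a risk-sensitive individualized decision rule by solving a piecewise affine constrained difference-of-convex (dc) program. Their convergence theorem shows that the accumulation points of a dc algorithm are A-stationary. For this program, with the rule parameter in a box, we strengthen the guarantee to finite termination at an exact global minimizer. With $N$ patients and a fixed number $p$ of covariates, enumeration solves of order $N^p$ subproblems. Under population conditions of the kind used in cube-root asymptotics, our multiscale algorithm solves $O((\log N)^{3p})$ subproblems in expectation, and its failure probability is below any prescribed negative power of $N$. A second version returns a global minimizer on every sample and solves $N^{p/3}$ subproblems in expectation, up to logarithms. Without uniqueness or growth conditions on the population solutions, the two bounds become $N^{p/4}$ and $N^{p/2}$, up to logarithms. The main tool is an isolation inequality for near-optimal rules, proved by adding fictitious patients to the sample.
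\end{abstract}

\noindent{\bf Key words.} Individualized decision making, covariate-dependent equivalent, dc programming, discontinuous optimization, global optimization, average-case complexity

\smallskip
\noindent{\bf AMS subject classifications.} 62P10, 65K05, 90C26

\section{Introduction}
Patients who share a diagnosis often respond differently to the same treatment. An individualized decision rule (IDR) uses the covariates of a patient to choose among the treatments. To estimate a rule from a trial, one optimizes a weighted sum over the patients whose assigned treatment agrees with the rule. This objective is discontinuous, and the standard statistical theory concerns its global optimizer. The present paper is about computing that optimizer.

\subsection{Computing IDRs: the stationarity approach}
Qi, Cui, Liu, and Pang \cite{QCLP} evaluate a rule by its optimized covariate-dependent equivalent (IDR-CDE), a risk-sensitive criterion derived from the optimized certainty equivalent \cite{BT}. They write the empirical problem as a dc program with piecewise affine constraints. Their algorithm selects one maximizing piece in each constraint and solves a convex subproblem. Its convergence theorem \cite[Theorem~4.2]{QCLP} says that every accumulation point is \emph{A-stationary}: for some choice of the active pieces, there is no feasible descent direction on the corresponding polyhedron.

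Stronger local guarantees are known. The enhanced and randomized methods of \cite{PRA} reach B-stationary points, which admit no descent direction on any active polyhedron. Recent work lowers the cost per iteration of reaching B-stationary or directionally stationary points in related classes \cite{FY,HLZZ,LHP}. For objectives containing step functions, there are the pseudo-stationarity theory of \cite{CLP} and progressive integer programming methods aimed at local optimality \cite{FLP,LQLCP,ZLWP}. For the IDR problem, however, even local optimality can say nothing about the rule; see Proposition~\ref{prop:local}.

\subsection{Global methods}
With the identity utility, the empirical IDR-CDE problem becomes empirical welfare maximization \cite{KT}, a weighted form of maximum score estimation \cite{Manski}. Exact solutions are obtained by enumerating an arrangement of $N$ hyperplanes \cite{JP}, which has of order $N^p$ vertices, or by mixed integer programming \cite{FS,KT}. In the worst case the exponent of $N$ is expected to grow with $p$, since the maximum feasible subsystem problem is W[1]-hard in the dimension \cite{GKR}.

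Random instances can be much easier, and we borrow several ideas from that literature. Refining only the cells whose value is within a scale-dependent tolerance of the best is the principle of optimistic optimization \cite{Munos}. Grill, Valko, and Munos \cite{GVM} used it to approximate the maximum of a one-dimensional Brownian path with polylogarithmically many evaluations. This is the closest precedent for our result, because empirical objectives of the present type look Brownian near their minimizers \cite{KP}. Bounding the work by showing that few solutions are nearly optimal is familiar from random integer programs \cite{BV,DDM}. Bounding a function on a cube by its values at the corners is standard in concave minimization \cite{HT}.

\subsection{Contributions and organization}
We give an algorithm that terminates at a global minimizer of the empirical dc program of \cite{QCLP}; see Theorem~\ref{thm:main}. Each subproblem is a penalized regression in $p+1$ variables. One version is correct on every sample. The other is correct with high probability and, for regular populations, needs only $O((\log N)^{3p})$ subproblems in expectation. To our knowledge, a polylogarithmic bound for the exact minimizer is new even for empirical welfare maximization. The new ingredient is Proposition~\ref{prop:iso}. It counts near-optimal rules down to the spacing between sample hyperplanes and uses no Gaussian approximation.

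The improvement concerns the empirical program for which the theorem of \cite{QCLP} was devised. That theorem is stated for arbitrary piecewise affine constrained dc programs. This larger class contains 0--1 programming, and we make no claim about it. The dimension $p$ is fixed throughout, and our constants grow at least exponentially with it.

Section~\ref{sec:problem} presents the problem and the assumptions. Section~\ref{sec:near} studies near-optimal rules. Section~\ref{sec:alg} contains the algorithm and the main theorem, and Subsection~\ref{subsec:sub} treats the subproblem.

\section{The Empirical IDR Optimization Problem}\label{sec:problem}

\subsection{Formulation}
An observation $Y=(X,A,Z)$ consists of covariates $X\in\R^p$, a treatment $A\in\{-1,1\}$ with known propensity $\pi=\pi(A\,|\,X)$, and an outcome $Z$. Write $\wh X=(X,1)$ and $Z^\pm=\max(\pm Z,0)$. As in \cite{QCLP}, the intercept $\beta_0\in\{-1,1\}$ is fixed and the rule is $\sign(\beta^TX+\beta_0)$. Its margin is
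\[
s(\beta;Y)\triangleq A(\beta^TX+\beta_0).
\]
The rule parameter $\beta$ lies in ${\cal B}\triangleq[-R,R]^p$, and the allocation parameter $w=(b,b_0)$ lies in a nonempty compact convex set $S\subset\R^{p+1}$. Put $z=(\beta,w)$ and $\Theta={\cal B}\times S$.

The utility $u:\R\to\R$ is concave and nondecreasing, with $u(0)=0$ and $u(t)\le t$. The sparsity surrogates $P_\beta$ and $P_b$ have the form $x\mapsto\sum_k[\phi_k|x_k|-\rho_k(x_k)]$, with $\phi_k\ge0$ and $\rho_k:\R\to\R$ convex. In particular, $P_\beta$ is concave on each closed orthant. Set
\[
P_N(z)\triangleq\lambda_\beta^NP_\beta(\beta)+\lambda_b^NP_b(b),\qquad \lambda_\beta^N,\lambda_b^N\ge0.
\]
Given $Y_1,\dots,Y_N$, let $s_i(\beta)=s(\beta;Y_i)$ and $t_i=Z_i-w^T\wh X_i$. The empirical program is
\begin{equation}\label{eq:dc}
\begin{array}{ll}
\displaystyle\operatorname*{minimize}_{z\in\Theta,\ \sigma^\pm}&\displaystyle
P_N(z)+\frac1N\sum_{i=1}^N\frac{[Z_i^-+t_i-u(t_i)]\,\sigma_i^--Z_i^+\sigma_i^+}{\pi_i}\\[0.2in]
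\mbox{subject to}&\max(-\sigma_i^-,s_i(\beta))-\max(\sigma_i^-+s_i(\beta)-1,0)\le0\quad\mbox{for all $i$},\\[0.05in]
&\max(\sigma_i^++s_i(\beta)-1,0)-\max(-\sigma_i^+,s_i(\beta))\le0\quad\mbox{if $Z_i>0$}.
\end{array}
\end{equation}
This is the program of \cite[Section~3.1]{QCLP}, with two adjustments. We take the parameter set to be compact. We also divide the sum over positive outcomes by $N$ rather than by their number, which makes the objective the sample average of the population criterion.

The constraints say that $\sigma_i^-\ge\II(s_i(\beta)>0)$ and $\sigma_i^+\le\II(s_i(\beta)\ge0)$ \cite[Lemma~3.1]{QCLP}. By the signs of the coefficients, equality is optimal in both. Hence \eqref{eq:dc} amounts to minimizing
\[
\Phi_N(z)\triangleq P_N(z)+\frac1N\sum_{i=1}^N\ell(z;Y_i),\qquad
\ell(z;Y)\triangleq\begin{cases}\psi(w;Y)&\mbox{if }s(\beta;Y)>0,\\ -Z^+/\pi&\mbox{if }s(\beta;Y)=0,\\ 0&\mbox{if }s(\beta;Y)<0,\end{cases}
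\]
where $\psi(w;Y)\triangleq-[w^T\wh X+u(Z-w^T\wh X)]/\pi$. Since $u(t)\le t$,
\begin{equation}\label{eq:tie}
-Z^+/\pi\le\min\{0,\psi(w;Y)\}.
\end{equation}
Thus a zero margin gives the smallest of the three losses, and $\Phi_N$ is lower semicontinuous. Define
\begin{equation}\label{eq:sub}
V_N(\beta)\triangleq\min_{w\in S}\Phi_N(\beta,w),\qquad V_N^*\triangleq\min_{\beta\in{\cal B}}V_N(\beta).
\end{equation}
By a \emph{subproblem} we mean the minimization over $w$ in \eqref{eq:sub} for one value of $\beta$. It is a convex program when $P_b$ is convex. Nonconvex surrogates are handled in Subsection~\ref{subsec:sub}.

\subsection{Limitations of local guarantees}
\begin{proposition}\label{prop:local}
The following hold for every sample.

\noindent(a) If $\lambda_\beta^N=0$, then every $\beta\in{\cal B}$ is the rule component of a local minimizer of \eqref{eq:dc}, and hence of a B-stationary and A-stationary point.

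\noindent(b) For any tuning parameters, if the dc algorithm of \cite{QCLP} starts with $\sigma_i^+>0$ for a patient with $Z_i>0$, then $s_i(\beta^\nu)\ge0$ at every iteration $\nu$.
\end{proposition}
\begin{proof}
(a) Let $w$ attain $V_N(\beta)$ and set $\sigma^\pm$ equal to the indicators. For $\beta'$ near $\beta$, only the zero margins can change sign. By \eqref{eq:tie}, $\Phi_N(\beta',w')\ge\Phi_N(\beta,w')\ge\Phi_N(\beta,w)$ for all $w'\in S$.

(b) Write $\sigma=\sigma_i^+$ and $s=s_i(\beta)$. The algorithm expresses the last constraint of \eqref{eq:dc} as
\[
\max(-\sigma,s)\ge0,\qquad\max(1-2\sigma-s,1-\sigma)\ge0.
\]
At a feasible point with $\sigma>0$, the unique maximizing pieces are $s$ and $1-\sigma$. The next convex program therefore imposes $s\ge0$ and $\sigma\le1$. The variable $\sigma$ enters its objective only through a decreasing linear term and the proximal term, so it does not decrease. Induction completes the proof.
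\end{proof}

\subsection{Assumptions at the population level}
For the probabilistic statements, $Y_1,\dots,Y_N$ are independent copies of $Y$. Each tuning parameter satisfies $\lambda^N=\lambda^\infty+O(N^{-1/3})$, which allows both fixed and vanishing penalties. Let $P_\infty$ be the penalty with the limiting weights, and put
\[
\Phi(z)\triangleq P_\infty(z)+\E\,\ell(z;Y),\qquad\Theta^*\triangleq\operatorname*{argmin}_{z\in\Theta}\Phi(z).
\]
Each result will specify which of the following conditions it uses.
\begin{itemize}
\item[(A1)] {\bf Boundedness.} The variables $X$, $Z$, and $1/\pi(\pm1\,|\,X)$ are bounded, and $X$ has a bounded density.
\item[(A2)] {\bf Noise at the decision boundary.} For each $(\beta^*,w^*)\in\Theta^*$ there are $c_0>0$ and an open ball $O$ meeting $\{x\mid\beta^{*T}x+\beta_0=0\}$ such that, for almost every $x\in O$, the density of $X$ is at least $c_0$ and
\[
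\IP\big(aA\,\psi(w^*;Y)\le-c_0\,\big|\,X=x\big)\ge c_0\qquad\mbox{for both }a=\pm1.
\]
\item[(A3)] {\bf Smoothness.} There are $L\ge0$ and a neighborhood ${\cal U}$ of $\Theta^*$ in $\Theta$ such that $\beta\mapsto\E\,\ell(\beta,w;Y)-\frac L2\|\beta\|^2$ is concave on every convex set $Q$ with $Q\times\{w\}\subset{\cal U}$.
\item[(A4)] {\bf Quadratic growth.} The set $\Theta^*$ is finite, and there is $\mu>0$ with $\Phi(z)\ge\min\Phi+\mu\dist(z,\Theta^*)^2$ on $\Theta$.
\end{itemize}
The quantity $aA\psi$ is the loss of an observation when the rule prescribes $a$, minus its loss when the rule prescribes $-a$. So (A2) says that, somewhere along the optimal boundary, a single observation can favor either treatment. Condition (A3) holds when the expected loss is twice continuously differentiable near $\Theta^*$. Conditions (A2)--(A4) play the roles of the nondegenerate covariance and the nonsingular Hessian in \cite{KP}. They do not require the best measurable rule to be linear.

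\begin{example}
Take $\pi=1/2$, vanishing penalties, and $u(t)=\xi_1t^+-\xi_2t^-$ with $0<\xi_1<1<\xi_2$. Let
\[
Z=m(X)+h(X)A+\zeta,\qquad h(x)=\beta^{*T}x+\beta_0,\quad\beta^*\in{\cal B},
\]
with $m$ Lipschitz. Suppose that $X$ has a compactly supported Lipschitz density that is positive somewhere on $\{h=0\}$. Suppose that $\zeta$ is bounded and independent of $(X,A)$, with a bounded density that is bounded away from zero on an interval containing all values of $w^T\wh X-m(X)-h(X)A$.

Then (A1) holds. The expected loss is a function of $w$ plus the integral of a Lipschitz function over $\{\beta^Tx+\beta_0>0\}$, which gives (A3). Next,
\[
\Phi(\beta,w)-\Phi(\beta^*,w)\ge2\xi_1\E\big[\,|h(X)|\,\II(\mbox{the two rules differ at }X)\big]\ge c\|\beta-\beta^*\|^2
\]
for some $c>0$, and $\Phi(\beta^*,\cdot)$ is strongly convex; this gives (A4). Near $\{h=0\}$ the two treatments have nearly the same outcome distribution, and $\psi$ is strictly monotone in $Z$; this gives (A2).\hfill$\Box$
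\end{example}

\section{Near-Optimal Rules}\label{sec:near}
Fix $q\ge2p$ and put $\eps\triangleq(\log N)/N$. The letter $C$ denotes constants that may change from line to line. They depend on $q$ and on the model of Section~\ref{sec:problem}, but not on $N$ or on the quantities $r,t,\kappa$ below. Probabilistic statements are understood for all sufficiently large $N$, on a complete probability space.

\subsection{Deviations and localization}
The two lemmas of this subsection are standard empirical process estimates, and we include their proofs. Under (A1), choose $M$ and $\Lambda$ so that $\|X\|\le M$, $|\ell|\le\Lambda$, and $\ell$ is $\Lambda$-Lipschitz in $w$. Then
\begin{equation}\label{eq:lip}
|\ell(z;Y)-\ell(z';Y)|\le\Lambda\|w-w'\|+2\Lambda\,\II\big(|s(\beta;Y)|\le M\|\beta-\beta'\|\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:slab}
\IP(|s(\beta;Y)|\le t)\le Ct\qquad\mbox{for all }\beta\in{\cal B},\ t\ge0.
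\end{equation}
Indeed, for $t<1/2$ the event is empty unless $\|\beta\|\ge1/(2M)$, and then it confines $X$ to a slab of width at most $4Mt$. In particular, $\Phi$ is Lipschitz, and $\Theta^*$ is nonempty and compact. Write
\[
D_N(z)\triangleq\frac1N\sum_{i=1}^N\ell(z;Y_i)-\E\,\ell(z;Y).
\]

\begin{lemma}\label{lem:dev}
Under (A1), there is an event $\Omega_N$ of probability at least $1-N^{-q}$ on which

\noindent(a) $\#\{i\mid|s_i(\beta)|\le t\}\le CN(t+\eps)$ for all $\beta\in{\cal B}$ and $t\ge0$;

\noindent(b) $|D_N(z)-D_N(z')|\le C\big(\sqrt{\eps\|z-z'\|}+\eps\big)$ for all $z,z'\in\Theta$.
\end{lemma}
\begin{proof}
By Bernstein's inequality, the average of $N$ independent copies of a bounded variable with variance at most $v$ deviates from its mean by at most $C(\sqrt{v\eps}+\eps)$. The exceptional probability can be made smaller than any fixed negative power of $N$ by enlarging $C$.

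Take a $1/N$-net of $\Theta$ with at most $CN^{2p+1}$ points. Apply the inequality to $\ell(z;Y)-\ell(z';Y)$ for all pairs of net points; the variance is at most $C\|z-z'\|$ by \eqref{eq:lip} and \eqref{eq:slab}. Apply it also to $\II(|s(\beta;Y)|\le j/N)$ for all net points and $j=1,\dots,N$. Let $\Omega_N$ be the event that all these polynomially many bounds hold.

For (a), move $\beta$ to a net point and take $j=\lceil Nt+M\rceil$; the claim is trivial if $j>N$. By (a), \eqref{eq:lip}, and \eqref{eq:slab}, moving $z$ to the nearest net point changes $D_N(z)$ by at most $C\eps$. This gives (b).
\end{proof}

\begin{lemma}\label{lem:loc}
Assume (A1). On $\Omega_N$, let $z\in\Theta$ satisfy $\Phi_N(z)\le V_N^*+t$.

\noindent(a) For each neighborhood of $\Theta^*$ there are nonrandom $t_0>0$ and $N_0$ such that $z$ lies in that neighborhood whenever $t\le t_0$ and $N\ge N_0$.

\noindent(b) Under (A4), $\dist(z,\Theta^*)\le C(\sqrt t+\eps^{1/3})$.
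\end{lemma}
\begin{proof}
Let $z^*$ be a point of $\Theta^*$ nearest to $z$, and put $d=\|z-z^*\|$. We have $\Phi_N(z)\le\Phi_N(z^*)+t$, and $P_N-P_\infty$ has Lipschitz constant $O(N^{-1/3})$. Lemma~\ref{lem:dev}(b) yields
\begin{equation}\label{eq:loc}
\Phi(z)-\min\Phi\le t+C\big(N^{-1/3}d+\sqrt{\eps d}+\eps\big).
\end{equation}
Statement (a) follows from the continuity of $\Phi$ and the compactness of $\Theta$. For (b), bound the left side from below by $\mu d^2$ and solve for $d$.
\end{proof}

\subsection{An isolation inequality}
Lemma~\ref{lem:loc} cannot locate the minimizer more precisely than the cube-root scale. A ball of radius $N^{-1/3}$ is still crossed by about $N^{2/3}$ sample hyperplanes. Below this scale it is the sampling noise that separates the best rule from the others. Let
\[
W(r,t)\triangleq\#\{\beta\in r\mathbb{Z}^p\cap{\cal B}\mid V_N(\beta)\le V_N^*+t\}.
\]

\begin{proposition}\label{prop:iso}
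Under (A1) and (A2), for all $r\ge1/N$ and $t\ge1/N$,
\[
\E\big[W(r,t)\,\II(\Omega_N)\big]\le C\left(1+\frac{Nt^2\log N}{r}\right)^p.
\]
\end{proposition}

The idea is that if $\beta$ is nearly optimal, then about $Nt$ additional patients suffice to pull the minimizer close to $\beta$. These patients barely change the law of the sample. Since a minimizer can be close to only a few grid points, few grid points can be nearly optimal on average.

\begin{proof}
Fix $z^*=(\beta^*,w^*)\in\Theta^*$, with $c_0$ and $O$ from (A2).

\smallskip
\noindent\emph{Step 1: patients that surround a rule.}
The hyperplane $\{\beta^{*T}x+\beta_0=0\}$ misses the origin. Its intersection with $O$ therefore contains linearly independent points $y_1,\dots,y_p$. Choose $\gamma>0$ so that the closed balls of radius $\gamma$ about these points are disjoint and lie in $O$, and so that
\[
\max_{l}|d^Ty_l|\ge2\gamma\|d\|\qquad\mbox{for all }d\in\R^p.
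\]
For a rule $\beta$ and $\delta>0$, define $2p$ disjoint classes of observations, indexed by $1\le l\le p$ and $a=\pm1$:
\[
G_{l,a}\triangleq\big\{Y\ \big|\ \|X-y_l\|\le\gamma,\quad0<a(\beta^TX+\beta_0)<\gamma\delta,\quad aA\,\psi(w^*;Y)\le-c_0\big\}.
\]
On $G_{l,a}$ the rule $\beta$ prescribes $a$, and the observation favors $a$.

Choose $e\in(0,c_0/(8p\Lambda)]$ so small that, whenever $\|\beta-\beta^*\|\le e$, we have $\|\beta\|\ge\|\beta^*\|/2$ and the decision boundary of $\beta$ passes within $\gamma/4$ of every $y_l$. For small $\delta$, the slab in the definition of $G_{l,a}$ then cuts a volume of order $\delta$ from the ball. By (A2), there are $c_1,\delta_0>0$ with
\begin{equation}\label{eq:mass}
\IP(G_{l,a})\ge c_1\delta\qquad\mbox{if }\|\beta-\beta^*\|\le e\mbox{ and }\delta\le\delta_0.
\end{equation}

Now let $d=\beta'-\beta$ satisfy $\|d\|\ge\delta$. Pick $l$ with $|d^Ty_l|\ge2\gamma\|d\|$, and put $a=-\sign(d^Ty_l)$. On $G_{l,a}$,
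\begin{equation}\label{eq:flip}
a(\beta'^TX+\beta_0)<\gamma\delta-2\gamma\|d\|+\gamma\|d\|\le0.
\end{equation}
Thus every rule at distance at least $\delta$ from $\beta$ prescribes the unfavored treatment on one entire class.

\smallskip
\noindent\emph{Step 2: adding patients.}
Put ${\cal V}=\{z\in\Theta\mid\|z-z^*\|\le e\}$ and
\[
J=\left\lceil\frac{2Nt+4p\Lambda}{c_0}\right\rceil+1,\qquad n=2pJ,\qquad\delta=\frac{3pJ^2\log N}{c_1N}.
\]
Since $Nt\ge1$, we have $\delta\le CNt^2\log N$. Assume until Step~4 that $\delta\le\delta_0$. For any list of $N+n$ observations, define
\[
\Psi(z)=NP_N(z)+\sum_{i=1}^{N+n}\ell(z;Y_i).
\]
This function attains its minimum on ${\cal V}$ and does not depend on the order of the list. Let $E_\beta$ be the set of lists for which every minimizer of $\Psi$ on ${\cal V}$ has its rule component within distance $\delta$ of $\beta$. For every list,
\begin{equation}\label{eq:few}
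\sum_{\beta\in r\mathbb{Z}^p}\II(E_\beta)\le(1+2\delta/r)^p.
\end{equation}

Fix a grid point $\beta$ with $\|\beta-\beta^*\|\le e$. Let $F_\beta$ be the event that, for the original sample, some $z=(\beta,w)\in{\cal V}$ satisfies $\Phi_N(z)\le V_N^*+t$. For each class $G$, append to the sample $J$ independent observations with law $\IP(\cdot\mid G)$. We claim that, almost surely on $F_\beta$, the enlarged list belongs to $E_\beta$.

Let $z'=(\beta',w')\in{\cal V}$ with $\|\beta'-\beta\|\ge\delta$. For each appended observation,
\[
\ell(z';Y)-\ell(z;Y)\ge\big[\ell(\beta',w^*;Y)-\ell(\beta,w^*;Y)\big]-2\Lambda e.
\]
The bracket is zero if the two rules prescribe the same treatment, and at least $c_0$ if they prescribe opposite treatments. By \eqref{eq:flip}, the second case occurs at least $J$ times. The remaining case is $s(\beta';Y)=0$, where the bracket is at least $-2\Lambda$. Almost surely this case occurs at most $p$ times, simultaneously for all $\beta'$, because no $p+1$ of the appended covariates lie on a hyperplane. Hence
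\[
\Psi(z')-\Psi(z)\ge-Nt+Jc_0-2p\Lambda-4pJ\Lambda e\ge-Nt+\frac{Jc_0}2-2p\Lambda>0,
\]
which proves the claim.

\smallskip
\noindent\emph{Step 3: change of measure.}
Let $\IP_\beta$ be the law of the enlarged list, and let $\IP_0$ be the law of $N+n$ independent copies of $Y$. The latter does not depend on $\beta$. Write $q_G=\IP(G)$, and let $n_G$ count the entries of a list that belong to $G$.

The law $\IP_\beta$ is $\IP_0$ conditioned on the last $n$ entries lying in prescribed classes, an event of probability $\prod_Gq_G^J$. When integrating a symmetric function $F\ge0$, we may replace these positions by any ordered $n$-tuple of distinct positions, and then average over the tuples. There are at least $N^n$ tuples. For a given list, at most $\prod_Gn_G^J$ of them have their entries in the prescribed classes. Therefore
\begin{equation}\label{eq:change}
\E_\beta F\le\E_0\bigg[F\prod_G\Big(\frac{n_G}{Nq_G}\Big)^{J}\bigg].
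\end{equation}

Let $B_\beta$ be the event that $n_G\le(1+2/J)Nq_G$ for all $2p$ classes. On $B_\beta$, the product in \eqref{eq:change} is at most $\exp(4p)$. Under $\IP_\beta$, the count $n_G$ equals $J$ plus a binomial variable with mean $Nq_G$. By \eqref{eq:mass}, $Nq_G\ge3pJ^2\log N$; in particular $J\le Nq_G/J$. Chernoff's bound with relative deviation $1/J$ gives
\[
\IP_\beta(B_\beta^c)\le\sum_G\exp\Big(-\frac{Nq_G}{3J^2}\Big)\le2pN^{-p}.
\]
Take $F=\II(E_\beta\cap B_\beta)$ in \eqref{eq:change} and use Step~2. We obtain
\[
\IP(F_\beta)\le\IP_\beta(E_\beta)\le\exp(4p)\,\IP_0(E_\beta)+2pN^{-p}.
\]
There are at most $CN^p$ grid points in ${\cal B}$. Summing and using \eqref{eq:few},
\begin{equation}\label{eq:sum}
\sum_\beta\IP(F_\beta)\le C\big(1+Nt^2\log N/r\big)^p.
\end{equation}

\smallskip
\noindent\emph{Step 4: covering the population solutions.}
Cover $\Theta^*$ by the interiors, relative to $\Theta$, of finitely many of the sets ${\cal V}$. There is $c_2>0$ such that $Nt^2\log N\le c_2$ implies both $\delta\le\delta_0$ for each of these sets and $t\le t_0$ in Lemma~\ref{lem:loc}(a) for their union. In that case, on $\Omega_N$, every grid point counted by $W(r,t)$ satisfies $F_\beta$ for one of the sets, and \eqref{eq:sum} proves the proposition. If $Nt^2\log N>c_2$, it follows from $W(r,t)\le(1+2R/r)^p$.
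\end{proof}

\section{Solving the Piecewise Affine Constrained DC Program Globally}\label{sec:alg}
Let $r_k=R\,2^{-k}$. The \emph{cubes of level $k$} are the closed cubes of the grid $r_k\mathbb{Z}^p$ that tile ${\cal B}$. Each of them lies in a closed orthant. Let $K$ be the smallest $k\ge0$ with $r_k\le\eps$. For large $N$ we have $K\le C\log N$ and $r_K>\eps/2\ge1/N$. For a cube $Q$, put
\[
v(Q)\triangleq\min\{V_N(\beta)\mid\beta\mbox{ is a corner of }Q\},\qquad
n(Q)\triangleq\#\{i\mid s_i\mbox{ vanishes somewhere on }Q\}.
\]
Consider these $n(Q)$ sample hyperplanes together with the $2p$ hyperplanes bounding $Q$. A \emph{candidate} of $Q$ is a point of $Q$ that is the unique common point of $p$ of them. There are at most $(n(Q)+2p)^p$ candidates.

\begin{lemma}\label{lem:cube}
Let $(\wh\beta,\wh w)$ minimize $\Phi_N$, and let $Q$ be a cube of level $k\le K$ containing $\wh\beta$.

\noindent(a) Some candidate $\beta$ of $Q$ satisfies $V_N(\beta)=V_N^*$.

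\noindent(b) If $|\ell(\cdot\,;Y_i)|\le\Lambda$ on $\Theta$ for all $i$, then $v(Q)\le V_N^*+2\Lambda\,n(Q)/N$.

\noindent(c) Under (A1) and (A3), there is a constant $\kappa_0\ge1$ such that, on $\Omega_N$,
\[
v(Q)\le V_N^*+\kappa_0\big(r_k^2+\sqrt{\eps r_k}\big).
\]
\end{lemma}
\begin{proof}
(a) The points $\beta\in Q$ with $\sign s_i(\beta)\in\{0,\sign s_i(\wh\beta)\}$ for all $i$ form a polytope containing $\wh\beta$. Its vertices are candidates. Since $P_\beta$ is concave on $Q$, one vertex $\beta$ has $P_\beta(\beta)\le P_\beta(\wh\beta)$. By \eqref{eq:tie}, $\ell(\beta,\wh w;Y_i)\le\ell(\wh\beta,\wh w;Y_i)$ for all $i$. Thus $\Phi_N(\beta,\wh w)\le V_N^*$.

(b) Some corner $\beta$ has $P_\beta(\beta)\le P_\beta(\wh\beta)$. Replacing $\wh\beta$ by $\beta$ changes at most $n(Q)$ of the losses, each by at most $2\Lambda$.

(c) Choose $\bar r>0$ so that ${\cal U}$ contains every point of $\Theta$ within $2\sqrt p\,\bar r$ of $\Theta^*$. If $r_k>\bar r$, then (b) gives the claim for any $\kappa_0\ge2\Lambda/\bar r^2$. If $r_k\le\bar r$, then $Q\times\{\wh w\}\subset{\cal U}$ by Lemma~\ref{lem:loc}(a). Write $\wh\beta=\sum_j\theta_j\beta^j$ as a convex combination of the corners. By (A3) and the concavity of $P_\beta$ on $Q$,
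\[
\sum_j\theta_j(\Phi_N-D_N)(\beta^j,\wh w)\le(\Phi_N-D_N)(\wh\beta,\wh w)+\frac L2\,p\,r_k^2.
\]
Since $r_k>\eps/2$, Lemma~\ref{lem:dev}(b) gives $D_N(\beta^j,\wh w)\le D_N(\wh\beta,\wh w)+C\sqrt{\eps r_k}$ for every $j$. Add the two estimates and use $v(Q)\le\sum_j\theta_j\Phi_N(\beta^j,\wh w)$.
\end{proof}

The algorithm keeps a list ${\cal Q}_k$ of cubes at each level. Parts (b) and (c) suggest two tolerances for discarding a cube:
\begin{align}
\tau_k&=\frac{2\Lambda}N\max_{Q\in{\cal Q}_k}n(Q)&&\mbox{(certified)},\label{eq:cert}\\
\tau_k&=\kappa\big(r_k^2+\sqrt{\eps r_k}\big)&&\mbox{(statistical)}.\label{eq:stat}
\end{align}

\noindent\rule{\textwidth}{1pt}

\noindent A multiscale algorithm for the dc program \eqref{eq:dc}.

\noindent\rule{\textwidth}{1pt}

\noindent{\bf Initialization.} Choose \eqref{eq:cert} or \eqref{eq:stat}. Let ${\cal Q}_0$ consist of the $2^p$ cubes of level $0$, and set $k=0$.

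\smallskip
\noindent{\bf Step 1.} Solve the subproblem at every corner of every cube in ${\cal Q}_k$. Retain the cubes $Q$ with
\[
v(Q)\le\min_{Q'\in{\cal Q}_k}v(Q')+\tau_k.
\]

\noindent{\bf Step 2.} If $k<K$, split each retained cube into its $2^p$ cubes of level $k+1$. These form ${\cal Q}_{k+1}$. Increase $k$ by one and go to Step~1.

\smallskip
\noindent{\bf Step 3.} Solve the subproblem at every candidate of every retained cube of level $K$. Return the best pair $(\beta,w)$, together with $\sigma_i^-=\II(s_i(\beta)>0)$ and $\sigma_i^+=\II(s_i(\beta)\ge0)$.\hfill$\Box$

\noindent\rule{\textwidth}{1pt}

\begin{theorem}\label{thm:main}
Let $T_N$ be the number of subproblems solved by the algorithm.

\smallskip
\noindent(a) With the certified tolerance, the algorithm terminates at a global minimizer of \eqref{eq:dc} on every sample, provided that $\Lambda$ bounds the absolute losses of that sample. Under (A1) and (A2),
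\[
\E\,T_N\le C\,N^{p/2}(\log N)^{3p}.
\]
If (A4) also holds, then $\E\,T_N\le C\,N^{p/3}(\log N)^{3p}$.

\smallskip
\noindent(b) Assume (A1) and (A3), and use the statistical tolerance with $\kappa\ge\kappa_0$. With probability at least $1-N^{-q}$, the algorithm terminates at a global minimizer of \eqref{eq:dc}. If (A2) holds, then $\E\,T_N\le C\kappa^{2p}N^{p/4}(\log N)^{3p}$. If (A2) and (A4) both hold, then
\[
\E\,T_N\le C\,\kappa^{2p}(\log N)^{3p}.
\]
\end{theorem}
\begin{proof}
\emph{Correctness.} Fix a minimizer $(\wh\beta,\wh w)$ of $\Phi_N$ and nested cubes $Q_0\supset\dots\supset Q_K$ of successive levels containing $\wh\beta$. Clearly $Q_0\in{\cal Q}_0$. If $Q_k\in{\cal Q}_k$, then
\begin{equation}\label{eq:keep}
v(Q_k)\le V_N^*+\tau_k.
\end{equation}
For \eqref{eq:cert} this holds on every sample by Lemma~\ref{lem:cube}(b). For \eqref{eq:stat} it holds on $\Omega_N$ by Lemma~\ref{lem:cube}(c). Since $v(Q')\ge V_N^*$ for every cube, $Q_k$ is retained. By induction $Q_K$ is retained, and Step~3 returns a global minimizer by Lemma~\ref{lem:cube}(a).

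\smallskip
\noindent\emph{Reduction to counting grid points.} On $\Omega_N$, Lemma~\ref{lem:dev}(a) gives $n(Q)\le CNr_k$ for every cube of level $k\le K$. Hence the certified tolerance is at most $C_1r_k$ for some constant $C_1\ge1$, and each cube of level $K$ has at most $C(\log N)^p$ candidates. Define the nonrandom numbers
\[
t_k=2C_1r_k\quad\mbox{in case (a)},\qquad t_k=2\kappa\big(r_k^2+\sqrt{\eps r_k}\big)\quad\mbox{in case (b)}.
\]
Both are at least $1/N$. By \eqref{eq:keep}, on $\Omega_N$ every retained cube of level $k$ has a corner with $V_N\le V_N^*+t_k$. So at most $2^pW(r_k,t_k)$ cubes are retained. On any sample, $T_N\le CN^{2p}$, and $\IP(\Omega_N^c)\le N^{-2p}$. Writing $M_k=\E[W(r_k,t_k)\II(\Omega_N)]$, we get
\begin{equation}\label{eq:total}
\E\,T_N\le C\Big(1+\sum_{k<K}M_k+(\log N)^pM_K\Big)\le C(\log N)^p\Big(1+\max_{k\le K}M_k\Big).
\end{equation}
For $r=r_k$ and $t=t_k$, we have three bounds:
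\[
\mbox{(i) }M_k\le Cr^{-p};\qquad
\mbox{(ii) }M_k\le C\Big(1+\frac{Nt^2\log N}r\Big)^p;\qquad
\mbox{(iii) }M_k\le C\Big(1+\frac{\sqrt t+\eps^{1/3}}r\Big)^p.
\]
The first counts all grid points. The second is Proposition~\ref{prop:iso}. The third requires (A4) and follows from Lemma~\ref{lem:loc}(b).

\smallskip
\noindent\emph{The certified tolerance.} Here (ii) becomes $M_k\le C(Nr\log N)^p$. Use (i) for $r\ge N^{-1/2}$ and (ii) otherwise, to get $M_k\le CN^{p/2}(\log N)^p$. Under (A4), use (iii) for $r\ge N^{-2/3}$ and (ii) otherwise, to get $M_k\le CN^{p/3}(\log N)^p$.

\smallskip
\noindent\emph{The statistical tolerance.} Now $t^2\le8\kappa^2(r^4+\eps r)$, so (ii) becomes
\begin{equation}\label{eq:fine}
M_k\le C\kappa^{2p}\big(Nr^3\log N+(\log N)^2\big)^p.
\end{equation}
Use (i) for $r\ge N^{-1/4}$ and \eqref{eq:fine} otherwise, to get $M_k\le C\kappa^{2p}N^{p/4}(\log N)^{2p}$.

Finally assume (A4). If $r\ge\eps^{1/3}$, then $t\le4\kappa r^2$, and (iii) gives $M_k\le C\kappa^{p/2}$. If $r<\eps^{1/3}$, then $Nr^3\le\log N$, and \eqref{eq:fine} gives $M_k\le C\kappa^{2p}(\log N)^{2p}$. Substituting each of these estimates into \eqref{eq:total} completes the proof.
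\end{proof}

\begin{remark}
The constant $\kappa_0$ need not be known. The choice $\kappa=\log N$ is valid for all large $N$ and gives $\E\,T_N=O((\log N)^{5p})$ under (A1)--(A4). Unlike the certified tolerance, the statistical one does not prove optimality for the particular sample at hand.\hfill$\Box$
\end{remark}

\begin{remark}
Because the output $\wh z$ is a global minimizer, it inherits the usual statistical rates. Under (A4), Lemma~\ref{lem:loc} and \eqref{eq:loc} give, on $\Omega_N$,
\[
\dist(\wh z,\Theta^*)\le C\eps^{1/3},\qquad\Phi(\wh z)-\min\Phi\le C\eps^{2/3}.
\]
By Proposition~\ref{prop:local}(a), no such conclusion follows from A-stationarity, B-stationarity, or local optimality.\hfill$\Box$
\end{remark}

\subsection{Solving the subproblem}\label{subsec:sub}
For fixed $\beta$, the subproblem is
\begin{equation}\label{eq:reg}
\operatorname*{minimize}_{w\in S}\quad\lambda_b^NP_b(b)+\frac1N\sum_{i:\,s_i(\beta)>0}\psi(w;Y_i).
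\end{equation}
For the identity utility, $\psi$ does not depend on $w$, and evaluating $V_N$ amounts to forming a sum. Under (A1)--(A4) and with $\kappa$ fixed, Theorem~\ref{thm:main}(b) then solves empirical welfare maximization exactly, with high probability, in $O(N(\log N)^{3p})$ expected arithmetic operations.

For a general utility and a convex surrogate, \eqref{eq:reg} is a convex program in $p+1$ variables. It remains to consider the nonconvex surrogates allowed in \cite{QCLP}, with the two-piece utility used there. A short run of dc iterations followed by a local enumeration solves this case exactly.

\begin{proposition}\label{prop:sub}
Assume (A1). Let $u(t)=\xi_1t^+-\xi_2t^-$ with $0\le\xi_1<1<\xi_2$, let $S$ be a polytope, and let $\lambda_b^N\to0$. Suppose that the function $\rho(w)=\sum_k\rho_k(b_k)$ subtracted in $P_b$ has a Lipschitz gradient. Suppose also that $Z$ has a conditional density given $(X,A)$ that is uniformly bounded above, and uniformly bounded away from zero on $\{w^T\wh X\mid w\in S\}$.

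Then, with probability at least $1-N^{-q}$, for every $\beta\in{\cal B}$ a global minimizer of \eqref{eq:reg} is found by solving $\lceil\log_2N\rceil$ convex programs and comparing $O((\log N)^{2p+2})$ points.
\end{proposition}
\begin{proof}
Write the objective of \eqref{eq:reg} as $H-\lambda_b^N\rho$, where $H$ is convex and equals $+\infty$ outside $S$. Starting anywhere in $S$, take
\[
w^{\nu+1}\in\operatorname*{argmin}_w\big\{H(w)-\lambda_b^N\nabla\rho(w^\nu)^Tw\big\}.
\]

We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem~5.1]{BBL}, in the following form. For a class of sets of finite VC dimension, with probability at least $1-N^{-q}$, the empirical measure $\IP_N$ satisfies
\begin{equation}\label{eq:vc}
\tfrac12\IP(E)-C\eps\le\IP_N(E)\le2\IP(E)+C\eps\qquad\mbox{for all $E$ in the class}.
\end{equation}
All sets used below are Boolean combinations of a bounded number of half-spaces in $(X,AX,A,Z)$, so they form such a class.

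By (A1), there is $c>0$ with $\IP(|d^T\wh X|\ge c\|d\|)\ge1/2$ for all $d\in\R^{p+1}$. For $w,w'\in S$, let $E$ be the set of observations such that $s(\beta;Y)>0$, $|(w-w')^T\wh X|\ge c\|w-w'\|$, and $Z$ lies strictly between $w^T\wh X$ and $w'^T\wh X$. The lower bounds on the propensity and the density give $\IP(E)\ge c'\|w-w'\|$ for some $c'>0$.

Let $y\in\partial H(w)$ and $y'\in\partial H(w')$. Every summand of $H$ has a monotone subdifferential, and each observation in $E$ has its kink between $w$ and $w'$. Therefore
\[
(y-y')^T(w-w')\ge(\xi_2-\xi_1)\,c\,\|w-w'\|\,\IP_N(E).
\]
With \eqref{eq:vc}, this yields $\|w-w'\|\le C\|y-y'\|+C\eps$.

A global minimizer $\wh w$ satisfies $\lambda_b^N\nabla\rho(\wh w)\in\partial H(\wh w)$, and $\lambda_b^N\nabla\rho(w^\nu)\in\partial H(w^{\nu+1})$. Since $\lambda_b^N\to0$, for large $N$ we obtain
\[
\|w^{\nu+1}-\wh w\|\le\tfrac12\|w^\nu-\wh w\|+C\eps.
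\]
After $\lceil\log_2N\rceil$ iterations, $\wh w$ therefore lies in the cube of half-side $\eps\log N$ centered at the last iterate.

By the upper bound on the density and \eqref{eq:vc}, only $O((\log N)^2)$ of the hyperplanes $\{w\mid w^T\wh X_i=Z_i\}$ meet this cube. Together with the coordinate hyperplanes, they divide its intersection with $S$ into polytopes on which $H$ is affine. The objective is concave on each of these polytopes. Its minimum is thus attained at one of their $O((\log N)^{2p+2})$ vertices.
\end{proof}

Under the hypotheses of Proposition~\ref{prop:sub}, Theorem~\ref{thm:main}(b) can therefore be implemented with convex programs and function evaluations alone. The number of convex programs grows by a factor $O(\log N)$, and the failure probability is at most $2N^{-q}$.

\end{document}
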